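# "Threshold Accepting" with Optimal Error and Quasi-Polynomial Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Althöfer and Koschnick proved, nonconstructively, that one sequence of integer thresholds brings Threshold Accepting within $(n-2)(n-1)$ of the optimum, with probability at least $1-\varepsilon$, on all connected undirected graphs with at most $n$ vertices and costs in $[0,a]$. For $n\ge3$, $a\ge2$, and $\varepsilon\le1/3$ we construct such a sequence with error below $\lfloor (n-1)/2\rfloor$ and length at most $(a\ln(1/\varepsilon))^{c_n\ln a}$. This error is optimal for integer thresholds when $a\ge n-2$. For fixed $n\ge9$, $\varepsilon\le1/100$, and large $a$, the length is optimal up to the constant $c_n$, even among real threshold sequences. We also disprove the conjecture of Althöfer and Koschnick on nice sets.

## 1. Introduction

Suppose that a cost function $C$ is to be minimized over the vertices of a finite graph. *Threshold Accepting* (TA), due to Dueck and Scheuer [3], repeatedly proposes a random neighbor of the current vertex. In step $k$ it moves there if the cost rises by at most a prescribed threshold $T_k\ge0$. *Simulated Annealing* (SA) instead accepts an increase with a probability that depends on a temperature.

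Althöfer and Koschnick [1] wrote the transition matrices of SA as convex combinations of those of TA. They deduced that a single integer threshold sequence achieves error at most $(n-2)(n-1)$, with high probability, on all instances with at most $n$ vertices and costs in $[0,a]$. They neither construct the sequence nor bound its length. They also conjecture a stronger form of their key lemma, which would give the error $n-2$.

Later, Franz, Hoffmann, and Salamon [5] showed that threshold rules are optimal within a large class of acceptance rules, without determining the thresholds. Gerber and Bornn [7] proved convergence on continuous domains for proposal densities bounded below, and they name [1] as the only earlier convergence result for TA known to them. More is known about SA with monotone cooling on a fixed instance: Hajek [8] characterized the convergent schedules, and Catoni [2] found the best exponent of convergence. We know of no published improvement of the theorem of [1].

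In this paper we determine the best possible error in that theorem and attain it by an explicit sequence. For fixed $n\ge9$ and $\varepsilon\le1/100$ we also determine how the necessary length grows with $a$: it is $\exp(\Theta(\ln^2a))$. The results are stated in Section 2 and proved in Section 3. Section 4 discusses extensions and limitations.

## 2. The Model and the Results

Throughout, $G(V,E)$ is a finite, undirected, connected graph, $C:V\to\mathbb R$ has minimum $C_{\rm opt}$, and $\mathbb N=\{0,1,2,\dots\}$. The vertex $X(0)$ is uniformly distributed. In step $k$ a uniformly chosen neighbor $y$ of $X(k)$ is proposed. Then $X(k+1)=y$ if $C(y)-C(X(k))\le T_k$, and $X(k+1)=X(k)$ otherwise.

We call a sequence $(T_k)_{k=0}^{K-1}$ of nonnegative reals *$(\varepsilon,a,n,\delta)$-reliable* if

$$\Pr\{C(X(K))-C_{\rm opt}\le\delta\}\ge1-\varepsilon$$

for all pairs $(G,C)$ with $|V|\le n$ and $C:V\to[0,a]$. As observed in [1], TA with integer thresholds depends on $C$ only through the arc costs

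$$f(x,y)=\max\{0,\lceil C(y)-C(x)\rceil\},\qquad\{x,y\}\in E.$$

This limits the accuracy.

**Fact 2.1.** Let $n\ge3$, $a\ge n-2$, $\varepsilon<1/2$, and $0\le\delta<\lfloor(n-1)/2\rfloor$. Then no integer sequence is $(\varepsilon,a,n,\delta)$-reliable.

To see this, put $q=\lfloor(n-1)/2\rfloor$ and choose $\eta>0$ with $q-2q\eta>\delta$. On the path $u,v_0,v_1,\dots,v_{2q-1}$ let

$$C_1(u)=0,\quad C_1(v_i)=q-i\eta,\qquad C_2(u)=q-\eta,\quad C_2(v_i)=2q-1-i.$$

The arc costs coincide, so $X(K)$ has the same law in both cases. Success requires $X(K)=u$ for $C_1$ and $X(K)\ne u$ for $C_2$.

The proof in [1] uses *nice* sets. Let $\Gamma_{jI}$ be the least total $f$-cost of a path from $j$ to a set $I$, and $\Gamma_{Ij}$ that of a path from $I$ to $j$. A nice set $I$ is, in particular, nonempty and satisfies

$$\Gamma_{jI}<\Gamma_{Ij}\qquad\text{for all }j\notin I.\tag{2.1}$$

Lemma 3.2 of [1] provides a nice set on which $C-C_{\rm opt}<(n-2)(n-1)$. The conjecture is that this bound can be replaced by $n-2$. It turns out that the quadratic order is unavoidable for nice sets.

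**Proposition 2.2.** *For every integer $k\ge3$ there is a pair $(G,C)$ with $n=8k+6$ vertices in which every nice set contains a vertex $i$ with*

$$C(i)-C_{\rm opt}\ge(n-6)^2/16>n-2.$$

The next result limits the speed. It allows arbitrary real thresholds.

**Proposition 2.3.** *There is an absolute constant $a_0$ such that, for $n\ge9$, $0<\varepsilon\le1/100$, $\delta>0$, and $a/\delta\ge a_0$, every $(\varepsilon,a,n,\delta)$-reliable sequence has length*

$$K\ge\Big(\frac a\delta\ln\frac1\varepsilon\Big)^{\frac1{20}\ln(a/\delta)}.$$

Our main result meets both limits with one sequence, the second up to the constant in the exponent.

**Theorem.** *For every $n\ge3$ there is a constant $c_n$ with the following property. For $a\ge2$ and $0<\varepsilon\le1/3$, the sequence $(T_k)_{k=0}^{K-1}$ of natural numbers constructed in Section 3 has length*

$$K\le\big(a\ln(1/\varepsilon)\big)^{c_n\ln a},$$

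*and for every pair $(G,C)$ with $|V|\le n$ and $C:V\to[0,a]$, and every starting vertex,*

$$\Pr\Big\{C(X(K))-C_{\rm opt}<\Big\lfloor\frac{n-1}2\Big\rfloor\Big\}\ge1-\varepsilon.$$

Smaller $a$ and larger $\varepsilon$ are covered by taking $a=2$ and $\varepsilon=1/3$, respectively. Rescaling costs and thresholds and using Proposition 2.3, we obtain the following.

**Corollary.** *Let $n\ge9$, $0<\varepsilon\le1/100$, and $a/\delta\ge a_0$. The least length $K^*$ of an $(\varepsilon,a,n,\delta)$-reliable sequence satisfies*

$$\ln K^*=\Theta\Big(\ln\frac a\delta\,\Big(\ln\frac a\delta+\ln\ln\frac1\varepsilon\Big)\Big),$$

*with constants depending only on $n$.*

## 3. The Proofs

*Proof of Proposition 2.2.* Put $m=4k+1$, $b=4k^2\ge2m$, and $c_s=4ks$. Take a path $h_0,\dots,h_m$, and for $s=0,\dots,k$ add a path $h_m,t_s,p_s,r_s,q_s,h_0$ with four new vertices. The costs are

$$C(h_i)=2b+1-\frac im,\quad C(t_s)=2b+m,\quad C(p_s)=C(q_s)=c_s,\quad C(r_s)=c_s+b.$$

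There are $8k+6$ vertices, and $C_{\rm opt}=0$. Suppose that $I$ is nice and $C<b$ on $I$. Then $I\subset\{p_s,q_s:s<k\}$.

Every arc leaving $p_s$ or $q_s$ costs at least $b$, and each of these two vertices is reached from the other at cost $b$. By (2.1), $I$ contains both or neither. Let $s-1$ be the largest index occurring in $I$, and put $j=p_s$. The path $q_{s-1},h_0,\dots,h_m,t_s,p_s$ gives

$$\Gamma_{Ij}\le2b+1-c_{s-1}+m=2b+2m-c_s.$$

A path from $j$ to $I$ first leaves $\{t_s,p_s,r_s,q_s\}$ by entering $h_0$ or $h_m$. In the first case it has already cost at least $3b+1-c_s$. In the second case it has cost at least $2b+m-c_s$, and it must pay another $m$ to reach $h_0$ or some $t_{s'}$. Hence $\Gamma_{jI}\ge2b+2m-c_s$, contrary to (2.1). □

*Proof of Proposition 2.3.* By scaling let $\delta=1$. Put $W=a/2$, which we assume large, and fix a reliable sequence. For $W/2\le w\le W$ let $\Omega_w$ consist of the steps after the last threshold exceeding $w$, or of all steps if there is none. Put $\Omega=\Omega_W$.

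A *staircase* is a pair $\sigma=(\sigma_1,\sigma_2)$ of positive numbers, and $|\sigma|=\sigma_1+\sigma_2$. In a graph it is realized by a path consisting of a *foot*, a *middle* of degree two, and a *top*, along which the cost rises by $\sigma_1$ and then by $\sigma_2$.

A *$\sigma$-pair* is a pair of steps $(k,l)$ such that $T_k\ge\sigma_1$ and $l$ is the first step after $k$ with $T_l\ge\sigma_2$. Its *weight* is $2^{k-l}$. This is the probability that a chain entering the middle in step $k$ reaches the top without returning to the foot. For an interval $J$ of steps, $\mu_\sigma(J)$ denotes the total weight of the $\sigma$-pairs within $J$. Clearly $\mu_\sigma(\Omega)\le K$.

Each graph below has a *roof*, a vertex of cost $2W$ whose neighbors cost less than $W$. It cannot be entered during $\Omega$.

**Lemma 3.1.** *Let the neighbors of $u$ be the roof and the middles of one staircase $\sigma$, or of two staircases $\sigma,\tau$, with foot $u$. Let the chain be at $u$ at the beginning of an interval $J\subset\Omega$. Put $\mu=\mu_\sigma(J)+\mu_\tau(J)$, omitting the second term if there is no $\tau$. Then during $J$ no top is reached with probability at least $\exp(-\mu)$, and the top of $\sigma$ is reached with probability at least $\mu_\sigma(J)\exp(-\mu)/9$.*

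*Proof of Lemma 3.1.* Give the excursion from $u$ that may begin in step $k$ its own independent proposals. The events that it would begin and reach a top within $J$ are then independent. Their probabilities satisfy $q_k\le1/2$ and $\sum q_k\le\mu/2$. Since $1-q_k\ge\exp(-2q_k)$, the first assertion follows.

From $u$ or a middle, the next vertex is $u$ with probability at least $1/3$. So, for each $k\in J$, with probability at least $\exp(-\mu)/3$ we have $X(k)=u$ and no top has yet been reached. If $(k,l)$ is a $\sigma$-pair within $J$, the chain then climbs $\sigma$ in steps $k,\dots,l$ with probability at least $2^{k-l}/3$. These events are disjoint. □

We first show that

$$\mu_\sigma(\Omega_w)\le1.2\qquad\text{if }w+3\le|\sigma|\le2W,\tag{3.1}$$

$$\mu_\sigma(\Omega_w)\ge2.5\qquad\text{if }|\sigma|\le w-2.\tag{3.2}$$

Take the staircase $\sigma$ with foot $x$ and top $v$. Join the roof to $x$ and a further vertex $z$ to $v$.

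For (3.1) let $C(x)=0$ and $C(z)=|\sigma|-w-1\ge2$. During $\Omega_w$ the vertex $z$ is absorbing, so its probability is always at most $\varepsilon$. From every other vertex the chain is at $x$ two steps later with probability at least $1/4$. Consider a $\sigma$-pair $(k,l)$ in $\Omega_w$ that does not begin in its first two steps. With probability at least $(1-\varepsilon)2^{k-l}/16$ the chain leaves $x$ in step $k$, climbs to $v$, and then either enters $z$ or has no step left. These are disjoint failure events. Hence $\mu_\sigma(\Omega_w)\le1+16\varepsilon/(1-\varepsilon)\le1.2$.

For (3.2) let $C(z)=0$ and $C(v)=w$, so that only $z$ is a success. At the beginning of $\Omega_w$ the chain is away from $z$ with probability at least $1/2$. It then descends directly to $x$, as far as time permits, with probability at least $1/4$. Lemma 3.1 gives $\varepsilon\ge\exp(-\mu_\sigma(\Omega_w))/8$, and (3.2) follows.

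Now define

$$N(\gamma)=\inf\{\mu_\tau(\Omega):|\tau|=W-\gamma\}.$$

Let $|\tau|=W-\sqrt W$. For each $w=W,W-5,W-10,\dots$ with $w-2\ge|\tau|$, choose $\sigma\ge\tau$ (coordinatewise) with $|\sigma|=w-2$. By (3.1) and (3.2), the $\sigma$-pairs beginning in $\Omega_w\setminus\Omega_{w-5}$ weigh at least 1. A step that begins a $\sigma$-pair also begins a $\tau$-pair of at least the same weight. Thus

$$N(\sqrt W)\ge\sqrt W/6.\tag{3.3}$$

**Claim.** *Let $B=\lfloor W^{1/4}\rfloor$, $\sqrt W\le\gamma\le W^{3/4}/4$, and $N(\gamma)\ge\sqrt W/6$. Then*

$$N(3\gamma)\ge\frac B{50}\,\ln\frac1\varepsilon\cdot N(\gamma).$$

*Proof of the claim.* Consider the staircases $\sigma^i=(2i\gamma,\,W-\gamma-2i\gamma)$, $1\le i\le B$, and their pairs in $\Omega$. Discard every pair that belongs to more than one of them. A discarded $\sigma^i$-pair is a pair for the coordinatewise maximum of $\sigma^i$ and $\sigma^{i+1}$, or for that of $\sigma^i$ and $\sigma^{i-1}$. These maxima have sum $W+\gamma$, so by (3.1) each $\sigma^i$ loses weight at most 3. The retained pairs are distinct and weigh at least $BN(\gamma)/2$ in total.

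Cut consecutive *blocks* from $\Omega$, from the left, for as long as possible. A block consists of two steps, a shortest interval $J$ containing retained weight at least 1, two more steps, a second such interval $J'$, and one last step.

The pairs whose span $[k,l]$ contains a given step weigh at most $\sum_{d\ge1}(d+1)2^{-d}=3$. Apply this to the five single steps and to the last steps of $J$ and $J'$. It follows that the retained pairs whose span meets a given block weigh at most $2+7\cdot3=23$. The same holds for the remainder of $\Omega$. Hence the number $R$ of blocks satisfies

$$R\ge BN(\gamma)/46-1\ge BN(\gamma)/50,$$

and $\mu_{\sigma^i}(I)\le26$ for every block $I$ and every $i$.

Fix $\tau$ with $|\tau|=W-3\gamma$. For $\sigma,\sigma'\in\{\sigma^1,\dots,\sigma^B\}$ we form a graph with nine vertices. The staircases $\sigma$ and $\tau$ have feet $x$ and $y$ and a common top $v$. The staircase $\sigma'$ has foot $y$ and top $v'$. A vertex $z$ is joined to $v'$, and the roof is joined to $x$ and $y$. We set

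$$C(x)=0,\quad C(y)=2\gamma,\quad C(v')=W+\gamma,\quad C(z)=\gamma-1.$$

Then $z$ is a failure and is absorbing during $\Omega$.

From any vertex at the beginning of a block $I$, the chain is at $x$, $y$, or $z$ two steps later with probability at least $1/9$. From $x$ it can reach $v$ during $J$ and descend to $y$ in two more steps. From $y$, at any time between the beginnings of $J$ and $J'$, it can reach $v'$ by the end of $J'$ and then enter $z$. We bound the probabilities of both ascents by Lemma 3.1 and use $\mu_{\sigma^i}(I)\le26$. In all cases the chain is at $z$ at the end of $I$ with probability at least

$$p_I(\sigma,\sigma')=c\,\mu_\sigma(J)\,\mu_{\sigma'}(J')\exp(-\mu_\tau(I)),$$

where $c>0$ is an absolute constant.

Reliability gives $\prod_I(1-p_I)\ge1-\varepsilon$, so $\sum_Ip_I\le2\varepsilon$. Sum over the $B^2$ choices of $(\sigma,\sigma')$ and use convexity:

$$cR\exp(-\mu_\tau(\Omega)/R)\le c\sum_I\exp(-\mu_\tau(I))\le2\varepsilon B^2.$$

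For large $W$ we have $cR\ge2B^2$. Thus $\mu_\tau(\Omega)\ge R\ln(1/\varepsilon)$, which proves the claim.

Starting from (3.3), the claim can be applied at least $\log_3(W^{1/4}/4)$ times. For large $a$ this number exceeds $0.22\ln a$, and $B/50\ge a^{0.23}$. Since $K\ge N(\gamma)$ and $0.22\cdot0.23>1/20$, the proposition follows. □

*Proof of the Theorem.* We first replace $C$ by an integer potential whose minimizers have small error. Then we construct a sequence that minimizes this potential exactly. Put

$$\Lambda=4n^4,\qquad D=\Lambda^{2n},\qquad M=2nD\lceil a\rceil,\qquad g(x,y)=D\max\{0,2f(x,y)-1\}.$$

For an uphill arc, $g/(2D)$ is the midpoint of the interval $(f-1,f]$ that contains the true increase. We write threshold sequences as words over $\mathbb N$, in which the *letter* $w$ stands for the threshold $\lfloor(w+D)/(2D)\rfloor$. This letter accepts the arc $(x,y)$ exactly if $g(x,y)\le w$.

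An *$x$-tree* is a spanning tree of $G$ directed toward $x$. The *height* $U(x)$ is the least $g$-weight of an $x$-tree, and the *altitude* of an arc $(x,y)$ is $U(x)+g(x,y)$. Heights and altitudes are multiples of $D$ in $[0,M]$. The potential $U$ goes back to Freidlin and Wentzell [6]. Part (a) of the next lemma is the known fact that it satisfies Hajek's weak reversibility condition [8]; see Trouvé [9].

**Lemma 3.2.** (a) *Every arc lies on a directed cycle on which its altitude is maximal.*

(b) *If $x$ minimizes $U$, then $C(x)-C_{\rm opt}<\lfloor(n-1)/2\rfloor$.*

*Proof of Lemma 3.2.* (a) Add $(x,y)$ to a lightest $x$-tree. This creates one directed cycle. Deleting any arc $(v,v')$ of the cycle leaves a $v$-tree, so $U(v)+g(v,v')\le U(x)+g(x,y)$.

(b) In a lightest $x$-tree let $v_0,\dots,v_l=x$ be the path from a minimizer $v_0$ of $C$. Put

$$\Delta_i=C(v_i)-C(v_{i-1}),\qquad\lambda_i=\frac{g(v_{i-1},v_i)-g(v_i,v_{i-1})}{2D}.$$

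Reversing the path gives a $v_0$-tree, whose weight is at least $U(x)$. Hence $\sum\lambda_i\le0$. Omit the indices with $\Delta_i=0$, for which $\lambda_i=0$. If none remains, $x$ is optimal. Otherwise each $\lambda_i+\frac12$ is an integer not smaller than $\Delta_i$, and strictly larger if $\Delta_i<0$. Some $\Delta_i$ is negative because $\sum\lambda_i\le0$. So

$$C(x)-C_{\rm opt}<\sum\big(\lambda_i+\tfrac12\big)\le l/2\le(n-1)/2,$$

and the sum is an integer. □

From now on all parameters are integers. For $h\ge U(x)$ let $V_h(x)$ be the set of vertices reachable from $x$ along arcs of altitude at most $h$. We call it an *$h$-valley*, or a valley of *level* $h$. By Lemma 3.2(a), the $h$-valleys partition $\{U\le h\}$, and each is strongly connected by such arcs.

*The construction.* Let $s_t=2^{\lfloor t/D\rfloor}$ for $t\in\mathbb N$. We define words $\operatorname{Cool}_t(d)$ and $\operatorname{Sink}_t(d)$ for all $t$ by recursion on $d\in\mathbb N$. Both are empty for $d=0$. The purpose of $\operatorname{Sink}_t(d)$ is to take the chain about $d$ below the level of its valley, with an error proportional to $s_t$.

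*Climbs* of order $t$ and their *types* $(H,u)\in\mathbb N^2$ are generated by four rules.

1. The empty word has type $(0,0)$.
2. If $c$ and $c'$ have types $(H,u)$ and $(H',u')$, then $cc'$ has type $(\max\{H,u+H'\},\,u+u')$.
3. If $c$ has type $(H,u)$ and $w,d\in s_t\mathbb N$ satisfy $u+w\le H$ and $d\le H$, then $c\,w\operatorname{Sink}_{t+1}(d)$ has type $(H,H-d)$.
4. Either coordinate of a type may be increased.

The letters $w$ introduced by rule 3 are the *moves* of the climb. Informally, $H$ bounds its largest gain in height and $u$ bounds its final gain.

A *loop* of order $t$ and *range* $j\in s_t\mathbb N$ is a word $c\operatorname{Sink}_{t+1}(j)$, where $c$ is a climb of order $t$ with at most $n-1$ moves and a type with $H=j$. The *round* of this order and range is the concatenation of all $n$-tuples of such loops, ordered lexicographically by their parameters $w,d$. The corresponding *phase* consists of $L$ copies of the round, with $L$ fixed below.

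The word $\operatorname{Cool}_t(d)$ consists of the phases of order $t$ with ranges $j<d$, by decreasing range. Finally,

$$\operatorname{Sink}_t(d)=\operatorname{Cool}_t(s_t)\operatorname{Cool}_t(2s_t)\cdots\operatorname{Cool}_t(\lceil d/s_t\rceil s_t).$$

The last factor equals $\operatorname{Cool}_t(d)$. In a loop of range $j$, all moves and all arguments of sinks are at most $j$, so the recursion is well founded. **The sequence of the theorem is $\operatorname{Cool}_0(M)$.**

*The length.* Let $d\le M$. Within $\operatorname{Sink}_t(d)$, a loop of order $i$ with $s_i\ge M$ has range 0 and contains no further loops. So at most $r=D\lceil\log_2M\rceil+1$ orders occur. There are at most $M^{2n-1}$ loops of a given order and range $j<M$, and a sink consists of at most $M^2$ phases. Hence a sink consists of at most $2n^2M^{2n^2-n+2}L\le LM^{2n^2}$ moves and sinks of the next order. Its length is therefore at most $(LM^{2n^2})^r$.

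Put $\rho=(2n^2)^{-n}$, and let $L$ be the least positive integer with

$$(LM^{2n^2})^r\,2^n\exp(-\rho L)\le\varepsilon.\tag{3.4}$$

For fixed $n$ we have $r=O(\ln a)$ and $L=O(\ln^2a+\ln(1/\varepsilon))$. This gives the asserted bound on $K$.

*Regular runs.* A *run* is a trajectory of TA under a word. A round of order $t$ *hits* $S\subset V$ if the chain is in $S$ at the beginning or end of one of its loops of order $t$. A run is *regular* if the following holds for every complete phase in it, of any order: whenever the round of that phase hits a set $S$ with probability at least $\rho$ from every vertex, one of its $L$ copies does hit $S$.

Each phase has a move of its own, so a word has no more phases than letters. By (3.4) and a union bound,

$$\text{for }d\le M,\text{ a run of }\operatorname{Sink}_t(d)\text{ or }\operatorname{Cool}_t(d)\text{ is regular with probability}\ge1-\varepsilon\ge\tfrac12,\tag{3.5}$$

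whatever the starting vertex.

A run from $x$, where $U(x)\le h$, is *$h$-guarded*, of order $t$ and range $d$, in either of two cases:

- its word is $\operatorname{Sink}_t(d)$, and $V_h(x)$ contains a vertex of height at most $h-d$;
- its word is a concatenation of loops of order $t$ with nonincreasing ranges at most $d$, and $U(x)\le h-d$.

**Lemma 3.3.** *For all $t$ and $d$, statement $(P_m)$ holds for $1\le m\le n$, and statement $(S_m)$ holds for $0\le m\le n-1$.*

$(P_m)$ *If a regular run of $\operatorname{Cool}_t(d)$ stays in an $h$-valley $A$ with $|A|\le m$, then it ends at height at most $\max\{\min_AU,\,h-d\}+\Lambda^{2m-1}s_t$.*

$(S_m)$ *A regular $h$-guarded run of order $t$ and range $d$ from $x$ stays in $V_{h+\Lambda^{2m}s_t}(x)$, provided that this valley has at most $m$ vertices.*

*Proof of Lemma 3.3.* Statement $(S_0)$ is vacuous and $(P_1)$ is trivial. We prove two implications, which give the lemma by induction. Write $s=s_t$.

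**Part 1.** *$(P_{m-1})$ and $(S_{m-1})$ imply $(P_m)$.*

Put $\theta=2\Lambda^{2m-2}s$ and $\kappa=(n^2+1)\theta$. Let $A$ be a valley with $2\le|A|\le m$, and let $h\le M$ be its least level. There are fewer than $n^2$ arcs. Hence we can choose $h'$ with $h-n^2\theta\le h'<h$ such that $(h',h'+\theta]$ contains no altitude. Every $h'$-valley in $A$ is a proper subset of $A$ and is also an $(h'+\theta)$-valley. Since $s_{t+1}\le2s$, statement $(S_{m-1})$ shows that

$$\text{a regular }h'\text{-guarded run of order }t\text{ or }t+1\text{ from }v\in A\text{ stays in }V_{h'}(v).\tag{3.6}$$

**Claim.** *Let $A$ be a single vertex, or a valley of level at most $h$ with $|A|\le m$. Let $\beta\le h$ and $x,y\in A$. Then there are a vertex $z\in A$, with $z=y$ or $U(z)<\beta$, and a climb of order $t$ with $k\le|A|-1$ moves that leads from $x$ to $z$ with probability at least $(2n^2)^{-k}$ and has type*

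$$\big(h-\beta+k\kappa,\ \max\{0,U(z)-\beta\}+k\kappa\big).\tag{3.7}$$

*Proof of the claim.* We use induction on $|A|$. If $|A|=1$ or $U(x)<\beta$, take the empty climb. Otherwise, by rule 4, we may lower $h$ to the least level of $A$. Choose $h'$ as above.

Partition $A$ into *cells*: the $h'$-valleys, and the single vertices of height above $h'$. Choose distinct cells $A_1\ni x,\dots,A_\nu\ni y$ and arcs $(y_i,x_{i+1})$ of altitude at most $h$ from $A_i$ to $A_{i+1}$. Put $y_\nu=y$ and $\beta_i=\max\{\beta,\min_{A_i}U\}$.

Suppose that we have a climb with $k\le|A_1|+\dots+|A_{i-1}|$ moves which leads from $x$ to some fixed vertex of $A_i$ with probability at least $(2n^2)^{-k}$ and has type

$$(h-\beta+k\kappa,\ \beta_i-\beta+k\kappa).\tag{3.8}$$

For $i=1$ the empty climb serves. Append the climb that the induction hypothesis gives in $A_i$, with parameters $h,\beta_i$ and target $y_i$. It leads to a vertex $z\in A_i$ with $z=y_i$ or $U(z)<\beta_i$, and the latter forces $U(z)<\beta$. By rule 2 the combined climb has type (3.7), where $k$ now counts all its moves. If $U(z)<\beta$ or $i=\nu$, we are done.

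Otherwise $z=y_i$ and $U(z)\ge\beta$. Let $w$ be $g(y_i,x_{i+1})$ rounded up to a multiple of $s$, so that $w\le h-U(z)+s$. Let $d'$ be $\max\{0,h'-\beta_{i+1}\}$ rounded down to a multiple of $s$. Rules 4 and 3 allow us to append $w\operatorname{Sink}_{t+1}(d')$ with $H=h-\beta+k\kappa+s$. Moreover,

$$H-d'\le\beta_{i+1}-\beta+k\kappa+2s+(h-h')\le\beta_{i+1}-\beta+(k+1)\kappa.$$

So the new climb has type (3.8) with $i+1$ and $k+1$.

The letter $w$ leads to $x_{i+1}$ with probability at least $1/n$. If $d'>0$, then $A_{i+1}$ is an $h'$-valley and the run of the sink is $h'$-guarded. By (3.5) and (3.6), it ends at some fixed vertex of $A_{i+1}$ with probability at least $1/(2n)$. This is trivially true if $d'=0$. We can therefore continue with $i+1$, and the claim follows.

Now consider a run as in $(P_m)$. We may assume that $|A|\ge2$ and that $h$ is the least level of $A$. Choose $h'$ as above and put $\omega=\min\{d,\,h-\min_AU\}$. For $n\ge3$ we have $2(n+1)^2(n^2+1)\le\Lambda$. So it suffices to bound the final height by

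$$h-\omega+(n+1)^2\kappa.\tag{3.9}$$

This is trivial unless $\omega>(n+1)^2\kappa$, which we assume.

Let $j_0$ be the largest multiple of $s$ with $j_0<\omega$. For the $n+1$ values $j=j_0-i(n+1)\kappa$, $0\le i\le n$, the intervals $(h-j-\kappa,\,h-j+n\kappa)$ are disjoint. Fix a value $j$ whose interval contains no height, and put $\beta=h-j+n\kappa$. Then $n\kappa\le j<\omega$ and $\min_AU<\beta\le h$. Furthermore,

$$U(z)<\beta\quad\text{implies}\quad U(z)\le h'-j.\tag{3.10}$$

Given $x\in A$, apply the claim with $y$ a lowest vertex of $A$. The resulting climb has a type with $H=j$ and leads to a vertex $z\in A$ with $U(z)<\beta$. By (3.10) and (3.6), a regular run of $\operatorname{Sink}_{t+1}(j)$ from $z$ stays in $V_{h'}(z)$. By $(P_{m-1})$ it ends at height at most $h'-j+\theta<\beta$. Thus, for every $x\in A$, some loop of order $t$ and range $j$ leads from $x$ into $\{U<\beta\}$ with probability at least $(2n^2)^{1-n}/2$.

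Put $S=\{U<\beta\}\cup(V\setminus A)$ and enumerate $V$ as $v_1,v_2,\dots$. We choose an $n$-tuple of loops successively. After $i-1$ loops have been chosen, let $x$ be their most likely end vertex from $v_i$. As the $i$th loop take the one just found for $x$, or any loop if $x\notin A$ or $i>|V|$. From every vertex, this tuple is in $S$ at the beginning or end of one of its loops with probability at least $(2n^2)^{1-n}/(2n)\ge\rho$. The tuple occurs in the round of range $j$.

Our run is regular and stays in $A$. Hence, at the beginning or end of some loop in the phase of range $j$, it is at a vertex $z$ with $U(z)<\beta$. By (3.10) the rest of the run is $h'$-guarded, so it stays in $V_{h'}(z)$. Its word ends with $\operatorname{Cool}_t(j)$. By $(P_{m-1})$ the final height is at most

$$h'-j+\theta\le h-\omega+s+n(n+1)\kappa+\theta,$$

which does not exceed (3.9).

**Part 2.** *For $1\le m\le n-1$, $(P_m)$ and $(S_{m-1})$ imply $(S_m)$.*

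We use induction on the range $d$, for all orders simultaneously. Now put $\theta=4\Lambda^{2m-1}s$. Choose $h^*$ with

$$h\le h^*\le h+n^3\theta\le h+\Lambda^{2m}s$$

such that $(h^*,h^*+n\theta]$ contains no altitude. The valley $A=V_{h^*}(x)$ has at most $m$ vertices, and $\min_AU\le h^*-d$. We show that the run stays in $A$.

Suppose not. Its first exit from $A$ uses an arc of altitude greater than $h^*+n\theta$. We derive three estimates for the run up to that step, using $s_i\le2s$ for $i\le t+D$.

(a) *Let a word $\operatorname{Sink}_i(d')$, with $i\le t+D$ and $d'\le d$, start at $v$ and be completed before the exit. If $U(v)\le\ell$ and $V_\ell(v)$ contains a vertex of height at most $\ell-d'$, then the sink ends in $V_{\ell+\theta}(v)$ at height at most $\ell-d'+\theta$.*

Put $\ell'=\min\{\ell+\Lambda^{2m-2}s_i,\,h^*\}$ and $A'=V_{\ell'}(v)\subset A$. For either value of the minimum, $\min_{A'}U\le\ell'-d'$. The run of the sink stays in $A'$: by assumption if $A'=A$, and by $(S_{m-1})$ otherwise. Applying $(P_m)$ to its last factor bounds the final height by $\ell'-d'+\Lambda^{2m-1}s_i\le\ell-d'+\theta$.

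(b) *Let a climb of order less than $t+D$, with $k$ moves and type $(H,u)$, start at $v$. Each of its moves $w$ that is read at a vertex $v'$, no later than the exit step, satisfies $U(v')+w\le U(v)+H+k\theta$. If the climb is completed before the exit, it ends in $V_{U(v)+H+k\theta}(v)$ at height at most $U(v)+u+k\theta$.*

We use induction on the rules. Rules 1 and 4 are trivial. For rule 2, apply the hypothesis to $c$, and then to $c'$ from the end vertex of $c$. For rule 3, let $c$ have $k$ moves and put $\ell=U(v)+H+k\theta$. The climb $c$ ends at some $v'\in V_\ell(v)$ with $U(v')+w\le\ell$. So the chain is still in $V_\ell(v)$ after the letter $w$. The following sink has argument $d'\le H$, and $V_\ell(v)$ contains $v$, whose height is at most $\ell-d'$. Hence (a) applies and gives the assertion with $k+1$ moves.

(c) *A loop of order $i<t+D$ and range $j$ that begins no later than the exit step starts at height at most $h^*-j+\theta$.*

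This is clear for $j=0$, and it holds for the first loop of the whole run because the run is guarded. Every other loop is immediately preceded either by a loop of order $i$ and range $j'\ge j$, which ends with $\operatorname{Cool}_{i+1}(j')$, or by $\operatorname{Cool}_i(j)$. In both cases $(P_m)$, applied in $A$, gives the bound.

The letter causing the exit is a move of some loop. If this loop has order less than $t+D$, then (b) and (c) bound the altitude of the exit arc by $h^*+n\theta$, a contradiction.

Otherwise the letter lies within nested loops of the orders $t+1,\dots,t+D-1$. Their ranges are $D-1$ distinct multiples of $s$, all smaller than $d$. Put $R=2\Lambda^{2m}s$. A given height lies in the interval

$$(h^*-j-R,\ h^*-j+\theta]$$

for at most $(R+\theta)/s\le3\Lambda^{2m}$ multiples $j$ of $s$. Since $3n\Lambda^{2m}<D-1$, one of the nested loops has a range $j$ for which this interval contains no height.

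By (c), that loop starts at a vertex $v\in A$ with $U(v)\le h^*-R-j$. Its run is therefore regular and $(h^*-R)$-guarded, of range $j<d$ and of some order $i<t+D$. As $\Lambda^{2m}s_i\le R$, the induction hypothesis confines it to $V_{h^*}(v)=A$. This is again a contradiction, and Lemma 3.3 is proved. □

To finish the proof of the theorem, note that $V$ is an $M$-valley. By (3.5), the run of $\operatorname{Cool}_0(M)$ is regular with probability at least $1-\varepsilon$. By $(P_n)$ it then ends at height at most

$$\min_VU+\Lambda^{2n-1}<\min_VU+D.$$

All heights are multiples of $D$, so $X(K)$ minimizes $U$. Lemma 3.2(b) gives the asserted error. □

## 4. Concluding Remarks

1. The exponent in the length bound is logarithmic in $a$ because the mesh $s_t$ doubles after every $D$ orders. Deeply nested words are imprecise, but Part 2 shows that they operate too far below the rim of the valley to leave it. Nested repetition of words is itself a familiar device in the theory of probabilistic automata; see [4].

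2. The proof of Lemma 3.2(b) uses only the length of one path. If the longest path of $G$ has $l\ge2$ edges, the same sequence achieves error below $\lfloor l/2\rfloor$.

3. The theorem extends to any fixed proposal probabilities that give each neighbor probability at least $p>0$. One replaces $(2n^2)^{-1}$ by $p/(2n)$ throughout. Only $L$ and the constant in the length bound change.

4. Our constant $c_n$ is of order $n^{O(n)}$, so the construction is not a practical schedule. The matching lower bound on the length has been proved only for $n\ge9$ and $\varepsilon\le1/100$.

**Open Problem:** Determine how the constants in the corollary depend on $n$, and find the order of the least length for $3\le n\le8$.
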